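# Confidential Knowledge-Free Elicitation and Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A peer prediction mechanism that does not know the agents' common prior must consult the agents to score a single report. Zhang and Chen's mechanism either shows the report to a peer or collects a forecast for every report that could have been made. We ask how much communication is needed if no agent may learn anything about the others' signals before payment. The answer is governed by private information retrieval (PIR).

Consider $n\ge2$ agents with $m$ possible signals each and payments in $[0,1]$. Every error-free $n$-server PIR scheme yields a confidential knowledge-free mechanism that is strictly truthful for all stochastically relevant priors. Its incentives are within any fixed factor less than one of the known-prior optimum. Hence $O(n^2m\log n)$ bits per agent suffice, and so do $m^{o(1)}$ bits for fixed $n$. Conversely, a mechanism whose confidential pure equilibria achieve a constant fraction of that optimum yields an $n$-server PIR scheme for $m^{n-1}$ bits with comparable communication.

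These savings require the agents to share a convention for answering follow-up questions. If incentives must survive in every approximate equilibrium of those questions, with a small constant tolerance, perfect confidentiality costs $\Theta(m^{n-1})$ bits. Single-server PIR removes this barrier when confidentiality is computational.

**Keywords:** Information Elicitation, Peer Prediction, Private Information Retrieval

## 1. INTRODUCTION

Many questions whose answers cannot be checked are also sensitive. Employees assess a manager, scientists describe their own research practices, and referees judge a submission. A respondent may be willing to tell the organizer and unwilling to tell the other respondents.

Peer Prediction [14] handles this well when the designer knows the *information structure*, the joint distribution of the agents' signals. Each agent sends one report and sees nothing but her payment. Zhang and Chen [23] showed that a designer with this knowledge can elicit signals exactly when the structure is *stochastically relevant*: different signals give an agent different beliefs about the others.

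A *knowledge-free* mechanism does not know the structure. The Bayesian Truth Serum and its robust variants [16, 21, 18] are knowledge-free and have short reports, but they restrict the structure substantially. Zhang and Chen's Knowledge-Free Peer Prediction covers nearly all stochastically relevant structures with $n\ge3$ agents. It shows each report to a peer, who returns a forecast with $m^{n-2}$ entries. Its "virtualized" form shows the peer nothing and requests a forecast for every possible report, $m^{n-1}$ entries in all.

This raises two questions:

- How much communication does knowledge-free elicitation need when reports must be hidden from peers?
- Does the answer change if the agents cannot be relied on to coordinate their answers to the mechanism's follow-up questions?

Our starting point is that a common prior is a replicated database. Every agent can compute the table of payments that an informed designer would use. The mechanism needs one entry, indexed by the reports, and must hide that index. This is the problem of private information retrieval [3]. Showing a report and virtualizing correspond to its two naive treatments: revealing the index and downloading the table.

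For the first question, we give reductions in both directions. A confidential mechanism with constant incentives in pure equilibrium yields an $n$-server PIR scheme (Theorem 1). An error-free $n$-server scheme yields a confidential mechanism that is strictly truthful on the whole maximal set, with nearly optimal incentives (Theorem 2). For binary signals, $O(n^2\log n)$ bits then replace exponentially long forecasts. For a fixed number of agents, polylogarithmic communication is possible in one problem if and only if it is possible in the other.

For the second question, we show that uncoordinated agents who optimize only approximately are worth a single server. With perfect confidentiality and a small constant tolerance, the cost is $\Theta(m^{n-1})$ bits, the size of a virtualized forecast (Theorems 3 and 4). With computational confidentiality, single-server PIR gives short conversations. Finally, agents who make exact real-valued forecasts need neither coordination nor cryptography on full-support structures (Theorem 5).

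Section 2 gives the model, Sections 3 and 4 answer the two questions, and Section 5 discusses the results.

### 1.1 Other Related Work

Zhang and Chen [23] asked for a knowledge-free mechanism on all stochastically relevant structures. If report length is ignored, a folklore device from implementation theory [13] suffices: ask everyone for the prior and punish disagreement. Our subject is the cost of reaching this set confidentially.

Schoenebeck and Yu [20] obtain strongly truthful mechanisms for three heterogeneous agents, in which a forecaster conditions on a peer's report. Qiu et al. [17] apply peer prediction to language models. Our incentive benchmark is a variant of the linear program of Jurca and Faltings [9]. Ghosh et al. [7] combine peer prediction with differential privacy, and Kong et al. [10] combine it with secure computation. We know of no earlier reduction from PIR to elicitation.

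From cryptography we use polynomial interpolation [1, 3], the two-server scheme of Dvir and Gopi [4], and single-server PIR [11, 12]. Checking a server by duplicating its queries is a known technique; see [6]. Corollary 3 parallels the theorem that single-server PIR needs one-way functions [2]. The cancellation in Section 4.3 is of the kind used in matching-vector codes [5]. Section 4.2 uses the known view of incentive constraints as a zero-sum game against a deviator [19, 22], and has the agents play that game themselves.

## 2. THE SETTING

There are $n\ge2$ risk-neutral agents, numbered modulo $n$. Agent $i$ observes $\theta_i\in\mathbb Z_m$, where $m\ge2$. The vector $\theta\in\Theta=\mathbb Z_m^n$ is drawn from an information structure $P$ that is common knowledge among the agents. Every signal of every agent has positive probability. $P$ is stochastically relevant if, for each $i$, the distributions $P(\theta_{-i}\mid\theta_i=a)$ are distinct for distinct $a$.

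A *mechanism* first collects a report $x_i\in\mathbb Z_m$ from each agent. Using private coins, it then holds a separate conversation with each agent. Finally it pays each agent an amount in $[0,1]$. It is knowledge-free if its rules do not depend on $P$. Conversations are encoded as self-delimiting bit strings.

An agent's *view* is her own conversation. A *plan* specifies her next message as a function of the messages she has received. A *strategy* assigns to each signal a report and a plan, possibly at random. It is *truthful* if the report always equals the signal. Strategies may depend on $P$, and our solution concept is Bayesian Nash equilibrium.

The *cost* of a profile is the expected number of bits that an agent sends and receives, including her report, maximized over agents and signal vectors.

**Definition 1.** *An equilibrium has* margin $\delta$ *if it is truthful and each agent, given any signal, loses at least $\delta$ in expectation by any false report, whatever plan accompanies it.*

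Let $\delta^*(P)$ be the largest $\delta$ for which there are tables $t_i:\Theta\to[0,1]$ satisfying

$$\mathbb E_P[t_i(a,\theta_{-i})-t_i(a',\theta_{-i})\mid\theta_i=a]\ge\delta\quad\text{for all } i \text{ and } a\ne a'.$$

No mechanism has a larger margin, even if it knows $P$. To see this, let $t_i(\theta)$ be the expected equilibrium payment at $\theta$, and let signal $a$ imitate signal $a'$.

Also, $\delta^*(P)>0$ exactly when $P$ is stochastically relevant. If $a$ and $a'$ induce the same belief, their two constraints sum to $0\ge2\delta$. If all beliefs differ, a rescaled quadratic scoring rule has positive margin.

**Definition 2.** *A profile is* confidential *if, for each agent $i$ and any report and plan she uses against it, the distribution of her view is the same for all $\theta_{-i}$.*

The payment is not part of the view. It must depend on the others' signals, since otherwise all of an agent's signals would have the same best responses.

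**Definition 3.** *In a* $k$-server PIR scheme *for $N$ bits, $k$ deterministic servers hold the same database $D\in\{0,1\}^N$. A randomized client with an index $q$ talks separately with each server and always outputs a bit. The scheme has* error $\rho$ *if, for all $D$ and $q$, honest servers lead to output $D(q)$ with probability at least $1-\rho$. It must be* private*: however one server behaves, with the others honest, the distribution of its view does not depend on $q$.*

The cost of a scheme is the expected number of bits exchanged with a server in honest play, maximized over databases, indices and servers. Let $R_k(N)$ be the infimum of the costs of schemes with error $1/3$.

## 3. THE COST OF CONFIDENTIAL ELICITATION

### 3.1 A Lower Bound

We first embed a database in an information structure. Let $Q$ be the quotient of $\Theta$ by the subgroup $\{(a,\dots,a)\}$. Write $[\theta]$ for the class of $\theta$, and from now on let $N=|Q|=m^{n-1}$.

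For fixed $\theta_i$, the map $\theta_{-i}\mapsto[\theta]$ is a bijection onto $Q$. So if $\theta$ is uniform within any one class, each $\theta_i$ is uniform on $\mathbb Z_m$.

Let $U$ be the uniform distribution on $\Theta$. For $s\in\{-1,1\}^Q$, write $s[\theta]=s([\theta])$ and define the full-support structure

$$P_s(\theta)=U(\theta)\,\frac{1+s[\theta]/2}{Z_s},$$

where $Z_s\in[1/2,3/2]$ is the normalizing constant. For any function $F$ with $\mathbb E_UF=0$,

$$\mathbb E_U\big[s[\theta]F(\theta)\big]=2Z_s\,\mathbb E_{P_s}F,\qquad\text{where } 2Z_s\ge1.\tag{1}$$

Call $s$ *good* if $\delta^*(P_s)\ge1/8$.

**Lemma 1.** *If $N\ge1024$, at least half of all $s$ are good.*

*Proof.* Take $t_i(\theta)=(1+s[\theta])/2$. Given $\theta_i$, the class $[\theta]$ equals $q$ with probability $(1+s(q)/2)/(NZ_s)$. A false report shifts the class by some fixed $w\ne0$. The resulting loss is

$$\frac1{2NZ_s}\sum_q\Big(1+\frac{s(q)}2\Big)\big(s(q)-s(q+w)\big)=\frac{1-C_w}{4Z_s},$$

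where $C_w=\frac1N\sum_qs(q)s(q+w)$. This is at least $1/8$ when $C_w\le1/4$.

For uniform $s$, $C_w$ has mean zero, and changing one sign changes it by at most $4/N$. McDiarmid's inequality gives $\Pr[C_w>1/4]\le e^{-N/128}$. There are fewer than $N$ shifts, and $Ne^{-N/128}<1/2$. □

A *weak scheme with advantage $\alpha$* is a protocol in which the servers hold $s\in\{-1,1\}^Q$, the client holds $q\in Q$, and the output $z\in[-1,1]$ satisfies $\mathbb E[z\,s(q)]\ge\alpha$ for independent uniform $s$ and $q$. The next lemma combines a random self-reduction with Newman's sampling argument [15].

**Lemma 2.** *A private weak $k$-server scheme with advantage $\alpha>0$ and cost $c$ gives $R_k(N)=O\big((c+\log(N/\alpha))/\alpha^2\big)$.*

*Proof.* Write the database as $D\in\{-1,1\}^Q$, and let $p$ be the desired index. A *seed* is a pair $(\mu,r)\in\{-1,1\}^Q\times Q$. Given a seed, run the weak scheme with $s(\cdot)=\mu(\cdot)D(\cdot+r)$ and $q=p-r$, and return $z'=\mu(q)z$.

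Then $z'D(p)=z\,s(q)$. A uniform seed makes $(s,q)$ uniform, so $\mathbb E[z'D(p)]\ge\alpha$ for every $D$ and $p$.

Draw a list of $T$ independent seeds. For fixed $(D,p)$, Hoeffding's inequality shows that the advantage averaged over the list is below $\alpha/2$ with probability at most $e^{-T\alpha^2/8}$. There are $N2^N$ pairs $(D,p)$, so some list with $T=O(N/\alpha^2)$ works for all of them.

Fix that list. The client announces a random position in it and runs the protocol above. It repeats this independently $O(1/\alpha^2)$ times and outputs the sign of the sum. The announcements are independent of $p$ and each run is private, so the resulting scheme is private. □

**Theorem 1.** *Let $N=m^{n-1}\ge1024$. Suppose a knowledge-free mechanism has, at every full-support $P$ with $\delta^*(P)\ge1/8$, a confidential pure equilibrium with margin $\delta>0$ and cost at most $c$. Then*

$$R_n(N)=O\big((c+\log(N/\delta))/\delta^2\big).$$

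*Proof.* For each good $s$, fix such an equilibrium $\sigma^s$ at $P_s$. We build a weak scheme.

Each server first says whether $s$ is good. If any says no, the client outputs $0$. Otherwise the client draws $\theta$ uniformly from its class $q$. It simulates the mechanism twice with fresh coins, first at $\theta$ and then at $\theta+e_1$, where $e_1=(1,0,\dots,0)$.

In each simulation the client tells server $j$ the signal of agent $j$ and enters that signal as the report. The server conducts the conversation according to $\sigma^s_j$. The client can play the mechanism's part because the rules do not depend on $s$. It outputs agent 1's first payment minus her second payment.

*Advantage.* Fix a good $s$. Let $u(\theta)$ be agent 1's expected payment under $\sigma^s$, and put $F(\theta)=u(\theta)-u(\theta+e_1)$. Then $\mathbb E_UF=0$. An agent with signal $a$ who imitates signal $a+1$ reports falsely, so $\mathbb E_{P_s}F\ge\delta$. By (1), $\mathbb E_U[s[\theta]F(\theta)]\ge\delta$. A uniform $q$ makes $\theta$ uniform, so Lemma 1 gives advantage at least $\delta/2$.

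*Privacy.* If $s$ is not good, an honest server stops the protocol before $q$ is used. Otherwise, the first signal sent to server $j$ is uniform for every $q$, and it determines the second. Given these signals and everything the server has already seen, confidentiality makes its view in each simulation independent of $\theta_{-j}$, and hence of $q$.

The servers are deterministic and the cost is $2c+O(1)$. Lemma 2 completes the proof. □

### 3.2 Retrieval Peer Prediction

In the other direction the servers are self-interested: each agent helps to retrieve her own payment. We therefore hide the real retrieval among tests.

Fix $\eta\in(0,1)$, let $K=\lceil2/\eta\rceil$, and let $\Pi$ be an $n$-server scheme for databases indexed by $\Theta$. The *Retrieval Peer Prediction* mechanism has five steps.

1. The agents submit reports $x$.
2. The mechanism draws $\ell\ge1$ with probability $2^{-\ell}$ and announces it in unary.
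3. It secretly draws $k^*$ uniformly from $\{1,\dots,K\}$. It runs $K$ blocks of $n$ sessions of $\Pi$, one after another and with fresh coins. Agent $j$ acts as server $j$. The index is $x$ in block $k^*$ and $(0,\dots,0)$ in the other blocks, which are *tests*. Let $b_i$ be the output of session $i$ in block $k^*$.
4. For each test session and each $i$, the mechanism sends agent $i+1$ the messages that agent $i$ received. It asks what server $i$ should have replied, and compares the answer with agent $i$'s actual replies.
5. Agent $i$ is paid $0$ if any comparison involving her fails. Otherwise she is paid $\eta+(1-\eta)b_i$.

The *intended profile* at $P$ is as follows. All agents report truthfully and compute the lexicographically first tables $(t_i)$ attaining $\delta^*(P)$. In session $i$ of each block they serve honestly, using the database whose entry at $\theta$ is the $\ell$th binary digit of $t_i(\theta)$. They use a fixed choice of binary expansions, with $1=0.11\ldots$. They answer step 4 correctly for the same databases.

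**Theorem 2.** *Let $\Pi$ have cost $c$ and error $\rho$. At every $P$ with $\delta^*(P)>2\rho$, the intended profile is a confidential equilibrium with margin $(1-\eta)(\delta^*(P)-2\rho)$ and cost $O(nc/\eta+\log m)$. Any change of plan that alters a message with positive probability is strictly unprofitable.*

*Proof.* Step 2 takes two bits in expectation, and steps 3 and 4 take $O(Knc)$ bits per agent. This gives the cost.

*Confidentiality.* Fix agent $i$'s report and plan, and condition on $\ell$ and $k^*$. The others' plans do not depend on their signals. Thus $\theta_{-i}$ enters only through the index in block $k^*$.

Reveal to agent $i$ her own view of that block and the complete transcripts of all tests. This includes everything she receives in step 4. Given what was revealed earlier, each new item has a distribution independent of the index. For sessions in block $k^*$ this is the privacy of $\Pi$, and the tests do not use the index.

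*Plans.* Fix her signal and any report. Run an arbitrary plan and the intended plan on the same signals and coins. Let $E$ be the event that the arbitrary plan sends a different message in step 3.

The runs agree until the first difference. So both $E$ and the block containing that difference are determined by her view of steps 2 and 3 in the intended run. By privacy, that view is independent of $k^*$.

Given $E$, the first difference therefore lies in a test with probability $1-1/K$. In that case agent $i+1$ supplies the correct reply and she is paid $0$. Her expected payment given $E$ is at most $1/K\le\eta/2$, while the intended plan always earns at least $\eta$.

Outside $E$, a different message in step 4 fails a comparison and earns $0$. So every departure with positive probability strictly lowers her expected payment.

*Reports.* It remains to compare reports under the intended plan. The $\ell$th digit of $t_i(x)$ has expectation $t_i(x)$. Hence $\mathbb E[b_i\mid x]$ is within $\rho$ of $t_i(x)$. A false report therefore loses at least $(1-\eta)(\delta^*(P)-2\rho)$. □

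**Corollary 1.** *For every $n\ge2$ and fixed $\eta\in(0,1)$, a single knowledge-free mechanism has a confidential equilibrium with margin $(1-\eta)\delta^*(P)$ at every stochastically relevant $P$. Its cost can be made $O(n^2m\log n)$. For fixed $n$, it can be made $2^{O(\sqrt{\log m\log\log m})}$.*

*Proof.* The first bound uses interpolation [1, 3]. Choose a prime $p$ with $n<p\le2n$. For each $a\in\mathbb Z_m$, define over $\mathbb F_p$ the polynomial

$$D_a(Y)=\sum_{\theta:\,\theta_n=a}D(\theta)\prod_{l<n}Y_{l,\theta_l}.$$

Encode the index $x$ by the vector $y$ with $y_{l,a}=\mathbf 1[x_l=a]$. The client draws a uniform vector $r$ and sends server $j\in\{1,\dots,n\}$ the uniformly distributed point $y+jr$. The server returns all $m$ values $D_a(y+jr)$.

The degree is at most $n-1$, so interpolation recovers $D_{x_n}(y)=D(x)$. This scheme has error $0$ and cost $O(nm\log n)$.

For the second bound, Dvir and Gopi [4] give an error-free one-round two-server scheme for $M$ bits with cost $2^{O(\sqrt{\log M\log\log M})}$. Use it with $M=m^n$ and leave the other servers idle. □

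Let $\mathrm{El}(n,m)$ be the infimum of the costs $c$ for which a mechanism satisfies the hypothesis of Theorem 1 with $\delta=1/16$.

**Corollary 2.** *If $m^{n-1}\ge1024$, then*

$$R_n(m^{n-1})=O\big(\mathrm{El}(n,m)+n\log m\big),\qquad \mathrm{El}(n,m)=O\big(nR_n(m^n)+\log m\big).$$

*For fixed $n$, $\mathrm{El}(n,m)$ is polylogarithmic in $m$ if and only if $n$-server PIR has polylogarithmic cost.*

*Proof.* The first bound is Theorem 1. For the second, reduce the error to $1/64$ by a constant number of repetitions, and apply Theorem 2 with $\eta=1/4$. The margin is at least $9/128>1/16$. The last claim follows because $R_n$ is nondecreasing. □

## 4. CONVENTION-FREE ELICITATION

Retrieval Peer Prediction relies on the agents' agreeing on the intended tables. They could instead all serve the all-ones database, and then lying would cost nothing. Zhang and Chen's mechanism has no such problem on full-support structures: once reports are truthful, the scoring rule determines the forecasts. We now formalize a robust version of this property.

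The *follow-up game* at $P$ is the game in which agents must report truthfully but choose their plans freely. An $\varepsilon$-equilibrium of it is a possibly mixed profile in which no agent can gain more than $\varepsilon$ in ex ante expectation.

**Definition 4.** *A mechanism is* $\varepsilon$-convention-free *at $P$ if, at every $\varepsilon$-equilibrium of the follow-up game, an agent who switches to a strategy that always reports falsely loses at least $\varepsilon$.*

This requirement is deliberately weak, which strengthens the lower bound. The mechanism in Section 4.2 also deters occasional lies.

Since no profile is now singled out, we measure confidentiality over all of them.

**Definition 5.** *A mechanism has* leakage *at most $\gamma$ if, for each agent and each report and plan of hers, any two choices of the others' reports and plans give views within total variation distance $\gamma$. A family of mechanisms is* computationally confidential *if, for plans of polynomial size in a security parameter $\kappa$, these views are indistinguishable to polynomial-size circuits.*

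The mechanisms of Corollary 1 have leakage $0$, because their queries do not depend on any reply. The separation below is therefore due to Definition 4.

### 4.1 A Lower Bound

**Theorem 3.** *Let $N=m^{n-1}\ge1024$. Suppose a knowledge-free mechanism always exchanges at most $c$ bits with each agent, has leakage at most $\gamma$, and is $\varepsilon$-convention-free at every full-support $P$ with $\delta^*(P)\ge1/8$. Then*

$$\varepsilon=O\Big(\gamma+\sqrt{(c+\log n)/N}\Big).$$

*The same holds if each agent's plans are restricted, throughout Definitions 4 and 5, to a fixed nonempty set.*

*Proof.* We extract a weak scheme with one server and then bound its advantage.

*Some agent can exploit $s$ alone.* The follow-up game at the uniform structure $U$ is finite, so it has a mixed equilibrium $\sigma$. For any pure strategy $\tau$ of agent $j$, truthful or not, let $F_{j,\tau}(\theta)$ be her expected payment against $\sigma_{-j}$. These functions do not depend on $s$. We claim that each good $s$ has a pair $(j,\tau)$ with

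$$\big|\mathbb E_{P_s}F_{j,\tau}-\mathbb E_UF_{j,\tau}\big|\ge\varepsilon/2.\tag{2}$$

Suppose not. Then replacing $U$ by $P_s$ changes the payoff of every pure or mixed strategy against $\sigma$ by less than $\varepsilon/2$. So $\sigma$ is an $\varepsilon$-equilibrium of the follow-up game at $P_s$.

Let agent 1 with signal $a$ use the report and plan that $\sigma_1$ assigns to $a+1$. This strategy always lies. It loses nothing under $U$, because $\theta_1+1$ is uniform and independent of $\theta_{-1}$. It therefore loses less than $\varepsilon$ under $P_s$, contradicting Definition 4.

*The weak scheme.* If $s$ is not good, the server says so and the client outputs $0$. Otherwise the server fixes $(j,\tau)$ satisfying (2). It announces $j$ and the sign of the difference in (2).

The client draws $\theta$ uniformly from its class $q$, and independently draws $\theta'\sim U$. It simulates the mechanism at both vectors. In each simulation it tells the server agent $j$'s signal, and the server plays $\tau$. The client plays all other agents itself, using $\sigma_{-j}$. It outputs the announced sign times the difference between agent $j$'s two payments.

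Apply (1) to $F_{j,\tau}-\mathbb E_UF_{j,\tau}$. With (2) and Lemma 1, this gives advantage at least $\varepsilon/4$. The transcript has at most $c'=O(c+\log n)$ bits.

For fixed $s$, the transcripts for any two indices are within total variation distance $\gamma$. Indeed, $\theta_j$ is uniform for both, the leakage bound applies to the first simulation, and the second does not use the index.

*Bounding the advantage.* A transcript $T$ occurs exactly when the server's messages in $T$ agree with $s$ and the client's messages in $T$ agree with $q$ and the client's coins. Thus the expected output given $(s,q,T)$ is a number $g_T(q)\in[-1,1]$ that does not depend on $s$. Set $g_T(q)=0$ where it is undefined.

Replacing the distribution of $T$ by its distribution at one fixed index changes the advantage by at most $2\gamma$. After the replacement, $T$ is independent of $q$ given $s$. Hence

$$\frac\varepsilon4\le2\gamma+\mathbb E_s\max_T\frac1N\sum_qs(q)g_T(q)\le2\gamma+\sqrt{\frac{2c'\ln2}N}.$$

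The last step is the standard bound on the expected maximum of at most $2^{c'}$ centered sub-Gaussian variables with variance proxy $1/N$. □

**Corollary 3.** *Consider a computationally confidential family of knowledge-free mechanisms in which the mechanisms and all allowed plans are circuits of size $\mathrm{poly}(\kappa)$. Suppose it meets the communication and convention-freeness hypotheses of Theorem 3, with $\varepsilon\ge1/\mathrm{poly}(\kappa)$ and $c+\log n=o(\varepsilon^2N)$. Then non-uniform one-way functions exist.*

*Proof.* By Theorem 3, some pair of views in Definition 5 is at distance $\Omega(\varepsilon)$. Both views can be sampled by polynomial-size circuits, and they are computationally indistinguishable. Goldreich [8] showed that two efficiently samplable, computationally indistinguishable ensembles at inverse-polynomial statistical distance yield a pseudorandom generator, and hence a one-way function. Apply his construction to these circuits. □

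### 4.2 Blind-Judge Peer Prediction

We now match the lower bound. Each agent submits a decoy along with her report. A peer judges one of the two through PIR, without seeing it.

Fix a target margin $\lambda\in(0,1]$, a parameter $\eta\in(0,1/4]$, and a single-server scheme $\Pi$ for $m^{n-1}$ bits. Its privacy may be perfect or computational. The *Blind-Judge Peer Prediction* mechanism has three steps.

1. Each agent $i$ submits a report $x_i$ and a decoy $y_i\in\mathbb Z_m$, which may equal $x_i$.
2. For each $i$, the mechanism secretly selects the report with probability $1-\eta$ and the decoy with probability $\eta$. Call the selected value $z_i$.
3. For each $i$, it runs $\Pi$ with agent $j=i+1$ as server and index $(z_i,x_{-(i,j)})$. Call the output $b_i$.

Agent $i$ is paid $(1-\eta)A_i+\eta B_{i-1}$, where the scores are:

| Selected for agent $i$ | Information score $A_i$ | Judge's score $B_i$ |
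|---|---|---|
| Report | $b_i$ | $\eta b_i$ |
| Decoy | $(b_i+\lambda\mathbf 1[y_i\ne x_i])/2$ | $(1-\eta)(1-b_i)$ |

An agent receives only the messages of one session of $\Pi$. The mechanism therefore has leakage $0$ if $\Pi$ is perfectly private, and is computationally confidential if $\Pi$ is computationally private. Its cost is that of $\Pi$ plus $O(\log m)$.

**Theorem 4.** *Let $\Pi$ have error $\rho$, let $\delta^*(P)\ge\lambda$, and let $\sigma$ be any $\varepsilon$-equilibrium of the follow-up game at $P$. An agent who switches to a strategy that reports falsely with probability $\pi$ loses at least*

$$(1-3\eta)\lambda\pi-2\rho-3\varepsilon/\eta^2.$$

*In particular, if $\rho=0$, every exact equilibrium of the follow-up game is an equilibrium of the full game with margin $(1-3\eta)\lambda$.*

*Proof.* Fix $i$ and let $j=i+1$. Let $t(\theta)$ be the probability that $b_i=1$ when agent $j$ has signal $\theta_j$, follows $\sigma_j$, and is queried at index $\theta_{-j}$. This is well defined even if she does not serve honestly.

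For a randomized map $f:\mathbb Z_m\to\mathbb Z_m$, put

$$G(f,t)=\mathbb E_P\big[t(f(\theta_i),\theta_{-i})-t(\theta)+\lambda\mathbf 1[f(\theta_i)\ne\theta_i]\big].$$

Let $f$ be agent $i$'s decoy rule under $\sigma$, and let $v=\mathbb E_Pt(\theta)$. Then

$$\mathbb EA_i=(1-\eta)v+\tfrac\eta2\big(v+G(f,t)\big),$$

$$\mathbb EB_i=\eta(1-\eta)\big(1+\lambda\Pr[f(\theta_i)\ne\theta_i]-G(f,t)\big).$$

Agent $i$'s decoy affects her payment only through $A_i$. Agent $j$'s conduct as server affects her payment only through $B_i$. So $i$ seeks to maximize $G$, and $j$ seeks to minimize it.

Let $t^*$ be a table for agent $i$ with margin $\lambda$, so that $G(f,t^*)\le0$. Agent $j$ can draw a random database whose entries have means $t^*(\theta_j,\cdot)$ and serve it honestly. This induces a table within $\rho$ of $t^*$ at every entry. She gains at most $\varepsilon$ by doing so, and therefore

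$$G(f,t)\le2\rho+\frac{\varepsilon}{\eta^2(1-\eta)}.$$

Agent $i$ gains at most $\varepsilon$ by changing her decoy rule. So for every $f'$,

$$G(f',t)\le G(f,t)+\frac{2\varepsilon}{\eta(1-\eta)}\le g,\qquad\text{where } g=2\rho+\frac{2\varepsilon}{\eta^2}.\tag{3}$$

Now let $\tau$ be a strategy of agent $i$ that lies with probability $\pi$. Let $\tau^\circ$ use the same plans with truthful reports. The two strategies give the same expected $B_{i-1}$, since the index on which she is queried omits her own report.

Applying (3) to the reporting rule of $\tau$ gives $\mathbb Et(x_i,\theta_{-i})-v\le g-\lambda\pi$. Also $\Pr[y_i\ne x_i]\le\Pr[y_i\ne\theta_i]+\pi$. So the payoff of $\tau$ exceeds that of $\tau^\circ$ by at most

$$(1-\eta)\big[(1-\eta)(g-\lambda\pi)+\eta\lambda\pi/2\big]\le g-(1-3\eta)\lambda\pi.$$

Finally, $\tau^\circ$ gains at most $\varepsilon$ over $\sigma_i$, which proves the bound. For the last claim, set $\rho=\varepsilon=0$ and consider strategies that deviate at a single signal. □

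**Corollary 4.** *Fix $0<\varepsilon\le1/4000$. Consider knowledge-free mechanisms that are $\varepsilon$-convention-free at every $P$ with $\delta^*(P)\ge1/8$.*

*(a) With leakage $0$, the least worst-case communication per agent is $\Theta(m^{n-1})$.*

*(b) Under the decisional composite residuosity assumption, and for $m^{n-1}\le\mathrm{poly}(\kappa)$, computational confidentiality is possible with $O(\kappa n^2\log^2m)$ bits per agent.*

*Proof.* Apply Theorem 4 with $\lambda=1/8$, $\eta=1/4$ and $\rho=0$. A strategy that always lies loses at least $1/32-48\varepsilon\ge\varepsilon$.

For (a), let the server send the whole database. Theorem 3 gives the matching lower bound. For (b), use Lipmaa's error-free single-server scheme [12]. Under the stated assumption it is computationally private and uses $O(\kappa\log^2N)$ bits. □

### 4.3 Exact Forecasts

Theorem 3 concerns agents who optimize up to a tolerance. In this subsection we instead allow exact real-valued forecasts and unbounded scores, as Zhang and Chen do. Short confidential reports then need no convention on full-support structures.

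Let $r=n-1$, and let $\zeta$ be a primitive $r$th root of unity. After collecting reports $x$, the *Hashed Peer Prediction* mechanism runs the following procedure independently for each $i$, and pays each agent the sum of her scores.

Let $L$ be the set of agents other than $i$ and $i+1$. A *hash* $h$ consists of maps $h_l:\mathbb Z_m\to\mathbb Z_r$ for $l\in L$. Let $\phi_h(\theta)\in\mathbb C^m$ have entry $\zeta^{\sum_lh_l(\theta_l)}$ in coordinate $\theta_{i+1}$ and zeros elsewhere. Label the agents other than $i$ as *helpers* $k\in\mathbb Z_r$.

1. The mechanism draws a uniform hash $h^0$. It sends helper $k$ the hash $h^k$ defined by $h^k_l(a)=h^0_l(a)+k\,\mathbf 1[a\ne x_l]$.
2. It secretly draws a uniform $k^*\in\mathbb Z_r$ and sends $h^{k^*}$ to agent $i$. She returns $p\in\mathbb C^m$ and gets the prediction score $-\|p-\phi_{h^{k^*}}(x)\|^2$.
3. Each helper $k$ returns a vector $w^k_a\in\mathbb C^m$ for each $a\in\mathbb Z_m$. Helper $k^*$ gets the prediction score $-\|w^{k^*}_{x_i}-p\|^2$.
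4. Agent $i$ gets the information score $\log\big|\frac1r\sum_kw^k_{x_i}(x_{i+1})\big|$.

Each agent receives $O(n^2m\log n)$ bits and sends $O(nm^2)$ real numbers.

**Theorem 5.** *For $n\ge2$, Hashed Peer Prediction has leakage $0$. At every stochastically relevant $P$ it has a truthful equilibrium in which every false report is strictly worse. If $P$ has full support and reports are truthful, the equilibrium forecasts are the only ones under which every agent maximizes her expected prediction scores.*

*Proof.* An agent sees one hash from each of the $n$ procedures. These hashes are independent and uniform for every $x$, so the leakage is $0$.

Let $\mu_h(a)=\mathbb E_P[\phi_h(\theta)\mid\theta_i=a]$. When the others report truthfully, agent $i$'s unique best forecast on receiving $h$ is $p=\mu_h(\theta_i)$. Given this, helper $k$ attains the maximal score $0$ with $w^k_a=\mu_{h^k}(a)$. Under full support this choice is unique, because each event $\{k^*=k,\ \theta_i=a\}$ has positive probability given the helper's signal and view.

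An agent's best expected prediction scores do not depend on her own report. Her forecasts do not enter her own information score. It remains to compute that score.

Let $d$ be the number of $l\in L$ with $\theta_l\ne x_l$. Since $0\le d\le r-1$,

$$\frac1r\sum_k\phi_{h^k}(\theta)=\phi_{h^0}(\theta)\,\frac1r\sum_k\zeta^{kd}=\phi_{h^0}(\theta)\,\mathbf 1[\theta_L=x_L].$$

Take the expectation given $\theta_i=x_i$, and then the modulus of coordinate $x_{i+1}$. The information score equals $\log P(x_{-i}\mid x_i)$. The logarithmic rule is strictly proper, so stochastic relevance makes the true signal the unique best report. □

The mechanism recovers a probability that may be of order $m^{-(n-1)}$ by cancellation. It therefore relies on very accurate forecasts.

## 5. DISCUSSION

### 5.1 Elicitability

A designer who lacks the prior and must hide reports from peers can still elicit on the whole maximal set, with almost the full known-prior margin. What she pays is communication. With a convention, the price is that of $n$-server PIR, up to the gaps in Corollary 2. To our knowledge, it is open whether a constant number of servers can achieve polylogarithmic cost. The corresponding question about confidential peer prediction is the same question.

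### 5.2 Comparison with Previous Mechanisms

Knowledge-Free Peer Prediction [23] needs three agents and second-order stochastic relevance. Its confidential form uses $m^{n-1}$ numbers. Hashed Peer Prediction, in the same real-valued model, needs two agents, stochastic relevance and $O(nm^2)$ numbers. Retrieval Peer Prediction has bounded payments, finite messages and a nearly optimal margin, but relies on a convention. Blind-Judge Peer Prediction removes the convention, given a target margin that the structure supports.

Several limits remain. The designer sees all reports. The confidentiality of Theorems 2 and 5 protects against one agent at a time, and not against agents who pool their views. The agents' local computation may still take time polynomial in $m^n$. We also do not remove the uninformative equilibria of the full game, or make truth-telling its best-paid equilibrium as in [20].

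### 5.3 Future Directions

1. Close the gap between the database sizes $m^{n-1}$ and $m^n$ in Corollary 2.
2. Extend the equivalence to coalitions that pool their views and deviate together.
3. Determine the weakest cryptographic assumption for short convention-free elicitation, between one-way functions and single-server PIR.
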